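# A Short Proof of O(1/T) Convergence for Deadline-Constrained Distributed Scheduling in Wireless Mesh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Wang and Wang on policy gradient-based distributed scheduling (PGDS). The theorem asserts that the average reward over $T$ iterations is within $g/T$ of the optimum, for a finite $g$ determined by the network. For their update this is false: on a single link the gap stays away from zero for all constant step sizes, even after a sign error is corrected. Two local changes are therefore made. Each node charges a forecast of its next Lagrange multipliers, and it feeds back a soft value in place of an average value. For this update, under one step-size condition, the whole conclusion is proved with an explicit $g$. The proof adds three inequalities and telescopes, and its only external ingredient is Pinsker's inequality. The constraint violation is also shown to be $\mathcal O(1/T)$. For the original update, the rate is proved whenever the multipliers have finite total variation.

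**Keywords:** distributed scheduling, deadline, constrained Markov decision process, convergence rate

## 1 Introduction

In a mesh network with deadlines, a packet earns a reward only if it reaches its destination in time, and packets compete for subcarriers and power along the way. Wang and Wang [1] model this as a constrained Markov decision process (CMDP). Their PGDS method combines a multiplicative policy update with a projected update of Lagrange multipliers. Their main result, [1, Theorem 2], bounds the average optimality gap by $g(N,F,C,\tau_{\max})/T$ with $g$ finite.

The $g$ derived in [1, Appendix D] depends on $T$. It contains the final multipliers and the sums $\epsilon_\lambda,\epsilon_\mu$ of their squared increments, which are taken to be bounded. These sums can grow linearly, and the theorem can then fail. **The theorem therefore cannot be proved for the update of [1]. This paper proves it for a corrected update.** The contributions are as follows.

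- The bound $g/T$ is given a short proof for the corrected update, with no assumption on the behavior of the multipliers. The theorem in [1] is printed for reward minus optimum, while its proof starts from optimum minus reward. Both differences are bounded here, and so is the constraint violation.
- The original update is shown to fail on a single link for all constant step sizes, so some correction is necessary.
- A conditional form of the theorem is proved for the original update.

Section 2 reviews earlier work. Sections 3 and 4 formulate and decompose the problem, and Section 5 gives the algorithm. Section 6 states the convergence results, Section 7 examines the original update, and Section 8 concludes. The theorems are proved in the appendices.

## 2 Related Work

Earlier work falls into three groups: per-packet scheduling, plain primal-dual methods, and faster primal-dual methods.

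In per-packet scheduling, Singh and Kumar [2] showed that average resource constraints reduce the network problem to single-packet problems coupled through prices. The linear program in Section 3 is of the kind used there and in [3].

Among plain primal-dual methods, the update of [1] has the form of the natural policy gradient method of Ding et al. [4]. They prove the rate $\mathcal O(1/\sqrt T)$, building on [5], and Theorem 4 adapts their argument. The iterates of such methods are known to oscillate [6, 7]. Theorem 3 shows that with constant step sizes even the average reward is suboptimal. Its energy argument is in the spirit of Bailey and Piliouras [8].

Among faster methods, the closest work is that of Liu et al. [9], who obtain $\mathcal O(\log T/T)$ for discounted CMDPs. They combine the modified multiplier rule of Yu and Neely [10] with an inner loop of regularized policy gradient steps. Theorem 1 shares their plan, in which the divergence between successive policies pays for the error of the multiplier step. Three parts of their analysis are not needed here:

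- The inner loop, with its convergence theorem and error terms, is replaced by one identity. This is possible because deadlines make the state graph acyclic.
- The modified multiplier rule and its auxiliary properties are replaced by the ordinary rule and one scalar inequality.
- Strong duality is replaced by mixing with the policy that never transmits.

Neither change to the algorithm is new in itself. The soft value is the known form of a mirror ascent step on occupation measures [11], [12, Proposition 5]. The forecast is the optimistic step of Popov [13] and of Rakhlin and Sridharan [14]. Pairing such a step with a proximal step to obtain $\mathcal O(1/T)$ is familiar from [15, 16]. No result of these papers is invoked in the proofs.

## 3 Network Model and Problem Formulation

### 3.1 Network Model

There are $N$ nodes and $F$ flows, and flow $f$ has deadline $\tau_f\le\tau_{\max}$. The state $s=(f,i,\tau)$ of a packet records its flow, its node, and its time-till-deadline (TTD) $\tau\ge1$. Packets enter state $s$ from outside at rate $\rho(s)$, and $M=\sum_s\rho(s)>0$ is the total arrival rate.

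An action $a$ specifies a next hop, a number of subcarriers between $0$ and $C$, and one of $L$ power levels in $[0,P]$. Each state thus has at most $A=N(C+1)L$ actions. One of them is to stay idle, which uses no resources. After action $a$, the packet moves with probability $\Pr(s'|s,a)$ to a state $s'$ whose TTD is smaller by one. With the remaining probability it leaves, by delivery or expiry.

The expected weighted reward of the step is $r(s,a)\ge0$, and a packet earns a total reward in $[0,w]$. Nothing else is assumed about $r$. In particular, if the objective of [1] is read as counting a delivered packet once for each slot of its life, the extra factor $\tau_f-\tau+1$ can be included in $r$.

Each node has a subcarrier constraint over itself and its interference field, and a power constraint. These $2N$ constraints are indexed by $k$. Constraint $k$ has budget $B_k\in\{C,P\}$, of which an action uses $c_k(s,a)\in[0,B_k]$.

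As in [1, Appendix D], the CMDP is fixed and all expectations are exact. Sampling noise and feedback delay are not modeled.

### 3.2 Reward Maximization Problem

Under a policy $\pi(a|s)$, let $x^\pi(s,a)$ be the rate at which action $a$ is taken in state $s$. It equals $M$ times the probability that an arriving packet ever does so. Hence its entries sum to at most $M\tau_{\max}$, and it satisfies flow conservation:

$$\sum_a x(s,a)=\rho(s)+\sum_{s',a'}x(s',a')\Pr(s|s',a').\tag{1}$$

Let $\mathcal X$ be the convex set of nonnegative solutions of (1). Every $x\in\mathcal X$ equals $x^\pi$ for the policy $\pi(a|s)\propto x(s,a)$, by induction on decreasing TTD. Write $\langle x,\psi\rangle=\sum_{s,a}x(s,a)\psi(s,a)$. The optimal aggregate reward is

$$R^*=\max\{\langle x,r\rangle:\ x\in\mathcal X,\ \langle x,c_k\rangle\le B_k\ \text{for all }k\}.\tag{2}$$

The idle policy is feasible and $\mathcal X$ is compact, so a maximizer $x^*$ exists. For a sequence of policies $\pi_t$, the rates, rewards, and excess loads are denoted by

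$$x_t=x^{\pi_t},\qquad R_t=\langle x_t,r\rangle,\qquad e_k(t)=\langle x_t,c_k\rangle-B_k.$$

## 4 Problem Decomposition

Given prices $y_k\ge0$, the Lagrangian of (2) equals $\langle x,r-y\cdot c\rangle$ up to a constant. Each packet therefore has its own reward $r-y\cdot c$, which involves only the prices of nearby nodes.

For a function $V$ of the state, let $\mathsf EV(s,a)=\sum_{s'}\Pr(s'|s,a)V(s')$.

**Lemma 1.** For every $V$ and every $x\in\mathcal X$,
$$\langle x,V-\mathsf EV\rangle=\sum_s\rho(s)V(s).$$

*Proof.* Multiply (1) by $V(s)$ and sum over $s$. ∎

This is the invariance behind potential-based reward shaping [17]. An auxiliary reward $\mathsf E\phi-\phi$ shifts $R^*$ and every $R_t$ by the same constant. It also shifts the values $Q_t$ and $V_t$ below by $-\phi$, which leaves the policies unchanged. It is therefore omitted.

## 5 Scheme and Algorithm

The multipliers $\lambda_i,\mu_i$ of [1] are collected in one vector $\nu$. The policy step size is $\eta_1$. The multiplier step size $\beta_k$ is $\eta_2$ for a subcarrier constraint and $\eta_3$ for a power constraint.

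**Algorithm 1 (corrected PGDS).** Let $\pi_{-1}$ be uniform and $\nu(0)=0$. For $t=0,1,\dots$, perform three steps.

1. *Price forecast.*
$$y_k(t)=\big(\nu_k(t)+\beta_ke_k(t-1)\big)_+.\tag{3}$$

2. *Reward feedback and policy update.* For the states in order of increasing TTD, set
$$Q_t=r-y(t)\cdot c+\mathsf EV_t,\qquad V_t(s)=\frac1{\eta_1}\log\sum_a\pi_{t-1}(a|s)\exp\big(\eta_1Q_t(s,a)\big),\tag{4}$$
$$\pi_t(a|s)=\pi_{t-1}(a|s)\exp\big(\eta_1[Q_t(s,a)-V_t(s)]\big).\tag{5}$$

3. *Multiplier update.*
$$\nu_k(t+1)=\big(\nu_k(t)+\beta_ke_k(t)\big)_+.\tag{6}$$

Step 2 is explicit, because $\mathsf EV_t(s,a)$ involves only states with smaller TTD. The algorithm is distributed in the same way as PGDS. One value per state travels back from the destination, and loads and prices are exchanged within interference fields.

The *original update* starts from a uniform $\pi_0$ and $\nu(0)=0$. It also sets $\pi_t\propto\pi_{t-1}\exp(\eta_1Q_t)$, but it differs in two places:

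- The price is $y(t)=\nu(t-1)$.
- The value fed back is the average $\sum_a\pi_{t-1}(a|s)Q_t(s,a)$.

In addition, [1] prints (6) with $-e_k(t)$ in place of $e_k(t)$, so that an overloaded resource becomes cheaper. Section 7 treats both signs.

## 6 Optimality and Convergence

The capacity unavailable condition of [1] withholds transmissions in any slot where they would exceed $C$. The algorithm is analyzed first without this rule and then with it.

### 6.1 Without Capacity Unavailable Condition

The main result is the counterpart of [1, Theorem 2]. It is proved in Appendix A.

**Theorem 1.** Suppose that the step sizes are positive and satisfy

$$\eta_1(\eta_2C^2+\eta_3P^2)\,NM\tau_{\max}^2\le4.\tag{7}$$

Then, for every $T\ge1$, Algorithm 1 satisfies

$$\frac1T\sum_{t=0}^{T-1}(R^*-R_t)\le\frac gT,\qquad g=\frac{M\tau_{\max}\log\big(N(C+1)L\big)}{\eta_1}.\tag{8}$$

Moreover, with $\gamma=\min(\eta_2C^2,\eta_3P^2)$ and $g'=2R^*/\gamma+\sqrt{2g/\gamma}$,

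$$\frac1T\sum_{t=0}^{T-1}(R_t-R^*)\le\frac{g'R^*}T,\qquad\frac1T\sum_{t=0}^{T-1}e_k(t)\le\frac{g'B_k}T\quad\text{for all }k.\tag{9}$$

Neither the constants nor the step sizes depend on $T$. The number of flows enters through $M$. Since $R^*\le Mw$, all constants are bounded in terms of the network parameters and step sizes. Any $\eta_1$ is allowed, provided that $\eta_2$ and $\eta_3$ are chosen to satisfy (7).

### 6.2 With Capacity Unavailable Condition

Suppose that the policies $\pi_t$ are computed by Algorithm 1, from the loads before withholding, and are executed under any withholding rule. Let $\tilde R_t$ be the resulting reward rate, and let $\delta_t$ be the rate of packets that are withheld at least once. The next result is proved in Appendix B.

**Theorem 2.** Under (7), with $q_T=w\sum_{t<T}\delta_t$,

$$-\frac{g'R^*+q_T}T\le\frac1T\sum_{t=0}^{T-1}(R^*-\tilde R_t)\le\frac{g+q_T}T.$$

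This has the form of [1, Theorem 3]. The further claim made there, that the error term is always finite and the gap vanishes, cannot hold for any algorithm. Take a reliable link with $C=1$, ample power, unit reward, and a deadline of one slot. Let zero or two packets arrive in each slot, with equal probability. Then $R^*=1$, but a scheduler that respects $C$ in every slot earns at most $1/2$.

## 7 Performance of the Original Update

### 7.1 Failure on a Single Link

Consider one reliable link and one flow with arrival rate $M$, unit reward, a deadline of one slot, and $C=1$. A packet either stays idle or is sent on the subcarrier with power $P$. No transmission is withheld. The following is proved in Appendix C.

**Theorem 3.** Run the original update on this link with any constants $\eta_1,\eta_2,\eta_3>0$.

(a) With the multiplier sign printed in [1], $R_t-R^*\to1$ if $M=2$, and $R^*-R_t\to1/2$ if $M=1/2$.

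(b) With the sign in (6) and $M=2$,
$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}(R^*-R_t)>0.$$

Part (a) refutes both orientations of [1, Theorem 2] for the printed algorithm. Part (b) shows that correcting the sign does not restore optimality.

### 7.2 A Conditional Guarantee

The size and the total variation of the multipliers are measured by

$$v_T=\max_k\frac{\nu_k(T)}{\beta_kB_k},\qquad\Lambda_T=\sum_{t<T}\sum_kB_k\,|\nu_k(t+1)-\nu_k(t)|.$$

The following is proved in Appendix D.

**Theorem 4.** On every network and for all positive step sizes, the original update with the sign in (6) satisfies

$$-v_TR^*\le\sum_{t=0}^{T-1}(R^*-R_t)\le g+M\tau_{\max}w+(1+M\tau_{\max}+M\tau_{\max}^2)\Lambda_T.$$

The left inequality gives the orientation printed in [1, Theorem 2] whenever the multipliers are bounded, as [1] takes them to be. Both orientations are $\mathcal O(1/T)$ whenever $\Lambda_T$ is bounded.

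On the link of Theorem 3(b), the right inequality forces $\Lambda_T$ to grow linearly. By the Cauchy–Schwarz inequality, so does $\epsilon_\lambda+\epsilon_\mu$. This contradicts the finiteness asserted in [1, Appendix D].

## 8 Conclusion

The $\mathcal O(1/T)$ theorem for PGDS fails for the original update. It holds, together with a feasibility guarantee, once prices are forecast and soft values are fed back. The proof then consists of one identity, one scalar inequality, and Pinsker's inequality. Whether the forecast alone suffices in multi-hop networks is not settled here.

## Appendix A: Proof of Theorem 1

Pinsker's inequality [18, Lemma 2.5] is used in the following form. If $p,p'$ are distributions on a finite set and $\psi$ takes values in $[0,b]$, then
$$(\mathbb E_p\psi-\mathbb E_{p'}\psi)^2\le\tfrac12b^2\,\mathrm{KL}(p\|p').$$

Define
$$H_t=\Big\langle x^*,\log\frac1{\pi_t}\Big\rangle\ge0,\qquad K_t=\Big\langle x_t,\log\frac{\pi_t}{\pi_{t-1}}\Big\rangle.$$
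Since $\pi_{-1}$ is uniform, $H_{-1}\le M\tau_{\max}\log A=\eta_1g$.

**Policy step.** By (4) and (5),
$$\frac1{\eta_1}\log\frac{\pi_t}{\pi_{t-1}}=r-y(t)\cdot c+\mathsf EV_t-V_t.$$
Pair both sides with $x^*-x_t$. The terms in $V_t$ cancel by Lemma 1. Since $y(t)\ge0$ and $\langle x^*,c_k\rangle\le B_k$, this gives

$$R^*-R_t+y(t)\cdot e(t)\le\frac{H_{t-1}-H_t-K_t}{\eta_1}.\tag{10}$$

**Multiplier step.** Let $\Delta_k=e_k(t)-e_k(t-1)$. By (3), $\nu_k(t)+\beta_ke_k(t)\le y_k(t)+\beta_k\Delta_k$. Hence (6) gives
$$\nu_k(t+1)^2\le\big(y_k(t)+\beta_k\Delta_k\big)^2=y_k(t)\big[y_k(t)-2\beta_ke_k(t-1)\big]+2\beta_ky_k(t)e_k(t)+\beta_k^2\Delta_k^2.$$
By (3), the first term on the right is either $0$ or $\nu_k(t)^2-\beta_k^2e_k(t-1)^2$. It is therefore at most $\nu_k(t)^2$, and

$$\sum_k\frac{\nu_k(t+1)^2-\nu_k(t)^2}{2\beta_k}\le y(t)\cdot e(t)+\frac12\sum_k\beta_k\Delta_k^2.\tag{11}$$

**Change of load.** Let $p_t$ be the law of the trajectory of an arriving packet under $\pi_t$. The arrival and transition probabilities cancel in $p_t/p_{t-1}$, so $\mathrm{KL}(p_t\|p_{t-1})=K_t/M$. A trajectory uses between $0$ and $\tau_{\max}B_k$ of resource $k$, and $\langle x_t,c_k\rangle$ is $M$ times the mean use. Pinsker's inequality gives $\Delta_k^2\le\frac12M\tau_{\max}^2B_k^2K_t$. Since $\sum_k\beta_kB_k^2=N(\eta_2C^2+\eta_3P^2)$, condition (7) yields

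$$\frac12\sum_k\beta_k\Delta_k^2\le\frac{K_t}{\eta_1}.\tag{12}$$

**Proof of (8).** Add (10), (11), and (12), and sum over $t<T$:

$$\sum_{t<T}(R^*-R_t)+\sum_k\frac{\nu_k(T)^2}{2\beta_k}\le\frac{H_{-1}}{\eta_1}\le g.\tag{13}$$

This proves (8).

**Proof of (9).** Let $v=\max_k\nu_k(T)/(\beta_kB_k)$. By (6), $\sum_{t<T}e_k(t)\le\nu_k(T)/\beta_k\le vB_k$. The convex combination
$$\frac1{T+v}\Big(v\,x^{\rm idle}+\sum_{t<T}x_t\Big)$$
is thus feasible for (2), so its reward is at most $R^*$. As $r\ge0$, it follows that

$$\sum_{t<T}(R_t-R^*)\le vR^*.\tag{14}$$

Substituting (14) in (13) gives $\gamma v^2/2\le g+vR^*$. Hence $v\le2R^*/\gamma+\sqrt{2g/\gamma}=g'$, which proves both parts of (9). ∎

## Appendix B: Proof of Theorem 2

Draw the whole trajectory of each packet under $\pi_t$ in advance, and let the packet follow it until it is first withheld. A packet that is never withheld earns the reward of its drawn trajectory. For any other packet, the two rewards differ by at most $w$. Hence $|\tilde R_t-R_t|\le w\delta_t$, and the claim follows from Theorem 1. ∎

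## Appendix C: Proof of Theorem 3

Let $\theta_t$ be the log-odds of sending, so that $R_t=M/(1+\exp(-\theta_t))$ and $R^*=\min(M,1)$. Every constraint that the link enters has excess load $B_k(R_t-1)$. The multipliers of these constraints start at zero, so they stay proportional to one another. Let $n_t=\sum_kB_k\nu_k(t)$ be the total price of sending and let $\beta=\sum_k\beta_kB_k^2$, where both sums run over these constraints. The original update reads

$$\theta_{t+1}=\theta_t+\eta_1(1-n_t),\qquad n_{t+1}=\big(n_t\pm\beta(R_t-1)\big)_+,\qquad\theta_0=n_0=0.$$

**Part (a).** Here the sign is minus. If $M=2$, induction gives $n_t=0$ and $\theta_t=\eta_1t$, so $R_t\to2$. If $M=1/2$, then $n_t\ge\beta t/2$, so $\theta_t\to-\infty$ and $R_t\to0$.

**Part (b).** Put $u_t=n_t-1\ge-1$ and $h(\theta)=\tanh(\theta/2)$. Then $R_t-R^*=h(\theta_t)$ and

$$\theta_{t+1}=\theta_t-\eta_1u_t,\qquad u_{t+1}=u_t+\beta h(\theta_t)+\kappa_t.$$

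Here $\kappa_t\ge0$ is the amount added by the projection, and $\kappa_t>0$ only if $u_{t+1}=-1$. Summing the second equation gives

$$\beta\sum_{t<T}(R^*-R_t)=\sum_{t<T}\kappa_t-(u_T-u_0).\tag{15}$$

It suffices to show that the orbit is bounded and that $\sum_{t<T}\kappa_t$ grows linearly.

*The orbit is bounded.* In one step, $\theta$ rises by at most $\eta_1$ and $u$ rises by at most $\beta$.

- While $\theta\ge1$, $u$ rises by at least $\beta h(1)$ per step. After $\lceil1/(\beta h(1))\rceil$ consecutive such steps, $u\ge0$ and $\theta$ stops rising. So $\theta_t\le\Theta$ for a constant $\Theta>0$.
- While $u\ge1$, $\theta$ falls by at least $\eta_1$ per step. After $\lceil\Theta/\eta_1\rceil$ consecutive such steps, $\theta\le0$ and $u$ stops rising. So $u_t\le U$ for a constant $U>0$.
- While $\theta\le-1$, $u$ falls by at least $\beta h(1)$ per step or is set to $-1$. After $\lceil U/(\beta h(1))\rceil$ consecutive such steps, $u\le0$ and $\theta$ stops falling. Since $\theta$ falls by at most $\eta_1U$ per step, it is bounded below.

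*The projections grow linearly.* Let $z_t=(\theta_t,u_t)$, and consider the smooth, strictly convex energy
$$\mathcal E(\theta,u)=\frac2{\eta_1}\log\cosh\frac\theta2+\frac{u^2}{2\beta}.$$
The update gives $\nabla\mathcal E(z_t)\cdot(z_{t+1}-z_t)=u_t\kappa_t/\beta\ge-\kappa_t/\beta$. Therefore

$$\mathcal E(z_{t+1})-\mathcal E(z_t)\ge D(z_t)-\kappa_t/\beta,\tag{16}$$

where $D(z_t)=\mathcal E(z_{t+1})-\mathcal E(z_t)-\nabla\mathcal E(z_t)\cdot(z_{t+1}-z_t)$. The update map is continuous, so $D$ is a continuous function of $z_t$. By strict convexity, $D$ is positive except at a fixed point of the update, and the only fixed point is $(0,0)$.

Next, $\mathcal E(z_t)\ge1/(2\beta)$ for all $t$. This holds at $t=0$ and after every step with $\kappa_t>0$, because then $u=-1$. Every other step increases $\mathcal E$, by (16).

The orbit thus lies in a compact set that excludes $(0,0)$, so $D(z_t)\ge d$ for a constant $d>0$. Summing (16) gives $\sum_{t<T}\kappa_t\ge\beta dT-\mathcal O(1)$. By (15), the lower limit of the average gap is at least $d$. ∎

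## Appendix D: Proof of Theorem 4

The left inequality is (14), whose derivation used no property of the algorithm other than (6).

For the right inequality, let $r_t=r-\nu(t)\cdot c$. Let $W_t(s)$ and $W_t'(s)$ be the expected remaining $r_t$-rewards from state $s$ under $\pi_t$ and $\pi_{t+1}$, respectively. With the advantage $G_t=r_t+\mathsf EW_t-W_t$, the original update is

$$\frac1{\eta_1}\log\frac{\pi_{t+1}}{\pi_t}=G_t-\zeta_t,\qquad\zeta_t(s)=\frac1{\eta_1}\log\sum_a\pi_t(a|s)\exp\big(\eta_1G_t(s,a)\big).\tag{17}$$

Jensen's inequality gives $\zeta_t\ge0$. Lemma 1 gives $\langle x^*,G_t\rangle=\langle x^*-x_t,r_t\rangle$. Pairing (17) with $x^*$, with $H_t$ as in Appendix A, therefore yields

$$R^*-R_t\le\frac{H_t-H_{t+1}}{\eta_1}+\langle x^*,\zeta_t\rangle-\nu(t)\cdot e(t).\tag{18}$$

The first term on the right sums to at most $g$, since $\pi_0$ is uniform.

For the second term, average (17) over $a\sim\pi_{t+1}(\cdot|s)$. As relative entropy is nonnegative, $\sum_a\pi_{t+1}(a|s)G_t(s,a)\ge\zeta_t(s)\ge0$. Induction on the TTD then gives
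$$W_t'(s)-W_t(s)=\sum_a\pi_{t+1}(a|s)\big[G_t+\mathsf E(W_t'-W_t)\big](s,a)\ge\zeta_t(s).$$
Also $W_t'\le W_{t+1}+\tau_{\max}\sum_kB_k|\nu_k(t+1)-\nu_k(t)|$, while $W_0\ge0$ and $W_T\le w$. Hence $\sum_{t<T}\zeta_t(s)\le w+\tau_{\max}\Lambda_T$ for every $s$. The second term thus sums to at most $M\tau_{\max}(w+\tau_{\max}\Lambda_T)$.

For the third term, (6) implies
$$\beta_k\nu_k(t+1)e_k(t)=\nu_k(t+1)\big[\nu_k(t+1)-\nu_k(t)\big]\ge\tfrac12\big[\nu_k(t+1)^2-\nu_k(t)^2\big],$$
so $\sum_{t<T}\nu(t+1)\cdot e(t)\ge0$. Since $|e_k(t)|\le(1+M\tau_{\max})B_k$, it follows that $-\sum_{t<T}\nu(t)\cdot e(t)\le(1+M\tau_{\max})\Lambda_T$.

Summing (18) with these three bounds completes the proof. ∎
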